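# The Sample Complexity of Multiclass Classifiers with Convex Decision Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many multiclass classifiers cut the input space into convex regions, but the number of samples needed when convexity of the $k$ regions is the only assumption has not been determined. In $\mathbb R^d$, the available bounds were of order $kd$ from below and $k^2d$ from above. We show that for every $d\ge4$ the answer is $kd+k^2$, up to a factor $\log k$. The upper bound rests on a rigidity theorem: all boundary hyperplanes of a convex partition are determined by at most $k-1$ of them, through linear relations with at most three terms each. The lower bound comes from a family of partitions of $\mathbb R^4$ in which quadratically many faces rotate independently. The same order holds for piecewise affine regression on $k$ convex regions and, with no logarithmic loss, for the dimension of the space of convex partitions.

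## 1. Introduction

Convex decision regions are among the oldest modelling assumptions in pattern recognition. Linear machines and nearest-prototype rules have them (Duda et al., 2001), and so do oblique decision trees with one leaf per class. Convexity has also been proposed as the defining property of natural concepts (Gärdenfors, 2000). For particular parametrizations, the statistical cost is well understood. With $k$ classes in $\mathbb R^d$, linear machines have Natarajan dimension of order $kd$, whereas the all-pairs method, which fits one hyperplane for each pair of classes, has dimension $k^2d$ up to logarithms (Daniely et al., 2012).

However, these results do not give the cost of convexity itself. Any two disjoint convex regions are separated by a hyperplane, so the class of all convex partitions lies between the two models above. To our knowledge, the resulting bounds $\Omega(kd)$ and $\widetilde O(k^2d)$ are the best known. This leaves a basic question open: *How many samples are needed to learn a classifier when all we know is that each of its $k$ decision regions is convex?* Its geometric counterpart is the dimension of the space of convex partitions, which León and Ziegler (2018) determined in the plane and left open in higher dimensions.

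In this paper, we answer both questions for all $d\ge4$, the first up to a factor $\log k$ and the second up to a constant. Neither known bound is correct in general. Regions that fill the space cannot choose their common faces independently: after $k-1$ suitable faces are fixed, each remaining face costs a constant number of parameters instead of $d$. This remaining cost is real, already in four dimensions.

Our contributions are the following.

- **Rigidity of convex partitions.** The linear relations that involve at most three faces determine all faces from at most $k-1$ of them (Theorem 3.2). No general-position or face-to-face assumption is needed.
- **Bounds on the dimensions.** For $d\ge4$, the Natarajan and graph dimensions lie between $c(kd+k^2)$ and $C(kd+k^2)\log k$ (Theorem 3.5). If the regions may leave gaps, the order rises to $k^2d$ (Proposition 3.6).
- **Consequences.** We obtain the sample complexity of convex classification, the pseudo-dimension of piecewise affine regression, and the order of the dimension of the space of convex partitions (Section 4).

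## 2. Preliminaries

**Notation.** Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, and $\mathcal X\subseteq\mathbb R^d$ is a nonempty open convex set, possibly all of $\mathbb R^d$. The closure of $A$ is $\overline A$, and $\|\cdot\|$ is the Euclidean norm. The standard Gaussian measure is $\gamma$, and its density is $\rho$. Logarithms are in base 2, and $c,C$ denote positive absolute constants.

**Convex partitions.** We use open cells, some of which may be empty.

**Definition 2.1.** A *convex $k$-partition* of $\mathcal X$ is a tuple $P=(P_1,\dots,P_k)$ of pairwise disjoint open convex subsets of $\mathcal X$, called *cells*, whose closures cover $\mathcal X$. Two distinct cells are *adjacent*, written $i\sim j$, if $F_{ij}=\overline{P_i}\cap\overline{P_j}\cap\mathcal X$ has dimension $d-1$. In that case $F_{ij}$ is a *face*. We write $E$ for the set of adjacent pairs.

The *face function* $h_{ij}$ is the affine function with unit gradient that vanishes on $F_{ij}$ and is negative on $P_i$. By Lemma C.1, $h_{ji}=-h_{ij}$, and every nonempty cell satisfies

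$$P_i=\{x\in\mathcal X: h_{ij}(x)<0\text{ for all }j\sim i\}.\tag{1}$$

For $e=\{i,j\}\in E$ with $i<j$, put $h_e=h_{ij}$, and let $h(x)=(h_e(x))_{e\in E}$. Likewise, for $z\in\mathbb R^E$, put $z_{ij}=z_e$ and $z_{ji}=-z_e$.

**Example 2.2.** Nonconstant affine functions $q_1,\dots,q_s$ define a *list partition* with $s+1$ cells:

$$L_a=\{q_1<0,\dots,q_{a-1}<0,\ q_a>0\}\quad(a\in[s]),\qquad L_{s+1}=\{q_1<0,\dots,q_s<0\}.$$

**Convex classifiers.** A partition $P$ defines a classifier $f_P:\mathcal X\to[k]$ that equals $i$ on $P_i$. Ties on the boundaries are broken by a fixed infinitesimal shift:

$$f_P(x)=i\quad\Longleftrightarrow\quad x+(\tau,\tau^2,\dots,\tau^d)\in P_i\ \text{ for all sufficiently small }\tau>0.$$

This is well defined by Lemma C.1, and every set $f_P^{-1}(i)$ is convex. Conversely, any classifier with convex decision regions agrees with some $f_P$ outside a set of Lebesgue measure zero.

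Let $\mathcal H_k$ be the class of all $f_P$. Let $\mathcal H_{k,m}$ be the subclass given by partitions with at most $m$ faces.

**Definition 2.3.** Let $\mathcal H$ be a class of maps $\mathcal X\to[k]$, and let $X\subset\mathcal X$ be finite.

- $X$ is *N-shattered* if each point can be given two distinct labels so that every choice of one of them per point is realized by $\mathcal H$.
- $X$ is *G-shattered* if there is $f_0:X\to[k]$ such that every subset of $X$ has the form $\{x\in X:f(x)=f_0(x)\}$ for some $f\in\mathcal H$.

The largest sizes of such sets are the *Natarajan dimension* $\operatorname{Ndim}(\mathcal H)$ and the *graph dimension* $\operatorname{Gdim}(\mathcal H)$. Clearly $\operatorname{Ndim}\le\operatorname{Gdim}$.

## 3. Main Contributions

We first describe the dependencies among the faces of a convex partition. We then use them to bound the dimensions of $\mathcal H_k$.

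### 3.1 Linear Relations among the Faces

When three cells meet along a set of codimension two, the three face functions between them vanish on that set and are therefore linearly dependent. We give such dependencies a name.

**Definition 3.1.** A *short relation* is a vector $w\in\mathbb R^E$ with at most three nonzero entries such that $\sum_e w_eh_e$ is identically zero.

**Theorem 3.2.** *Let $P$ be a convex $k$-partition of $\mathcal X$ with $m\ge1$ faces. Its short relations span a subspace of $\mathbb R^E$ of codimension $r\le k-1$. Consequently, there are $e_1,\dots,e_r\in E$ and an invertible $m\times m$ matrix $M$, with at most three nonzero entries in each row, such that*

$$M\,h(x)=\big(h_{e_1}(x),\dots,h_{e_r}(x),0,\dots,0\big)^\top\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

*Proof sketch.* Let $z$ be orthogonal to all short relations, and translate each face $e$ by $tz_e$ along its normal. Near a generic point of a codimension-two junction, this is a translation of the whole picture. Hence the moved cells leave gaps of volume only $O(|t|^3)$.

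Now suppose that the Gaussian volume of every cell is stationary at $t=0$. This imposes at most $k-1$ linear conditions on $z$. By the Prékopa–Leindler inequality, no cell gains volume to second order, and every cell that moves loses volume to second order. The gaps are too small to absorb this loss, so $z=0$. The full proof is in Appendix B.1. ∎

Theorem 3.2 has two implications. First, the cell containing $x$ is determined by at most $k-1$ affine features of $x$, as it is for a linear machine. This alone would give a description with $O(kd+k^3)$ parameters. Second, the face functions are recovered from these features by solving a sparse linear system, which reduces the count to $O(kd+m)$.

### 3.2 Bounds on the Natarajan and Graph Dimensions

By Cramer's rule, the parametrization (2) has degree polynomial in $k$. We can therefore count the labelings that it produces.

**Theorem 3.3.** *Let $m\ge1$ and $\nu=(k-1)(d+1)+3m$. On any $n\ge\nu$ points, $\mathcal H_{k,m}$ realizes at most $(k^{14}n/\nu)^\nu$ labelings. In particular,*

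$$\operatorname{Gdim}(\mathcal H_{k,m})\le30\,\nu\log k .$$

The proof is in Appendix B.2. For $d\le2$, the adjacency graph is planar, so $m\le3k$ and the bound is $O(k\log k)$.

In higher dimensions $m$ can be quadratic in $k$. This does not by itself make the class rich, since a linear machine can also have quadratically many faces. The next example shows that the faces can move independently.

**Example 3.4.** Let $p\ge3$, and let $D\subset\mathbb R^2$ be the open regular $p$-gon with vertices $a_1,\dots,a_p$ on the unit circle. Put $g_i(u)=\langle a_i,u\rangle-(1-\eta)$, where $\eta\in(0,1)$ is so small that the corners $\{u\in D:g_i(u)\ge0\}$ are pairwise disjoint. For any positive numbers $(\lambda_{ij})_{i,j\in[p]}$, define the following subsets of $D\times D\subset\mathbb R^4$:

$$\begin{aligned}
O&=\{(u,v): g_i(u)<0\text{ and }g_j(v)<0\text{ for all }i,j\},\\
A_i&=\{(u,v): g_i(u)>0,\ \ g_j(v)<\lambda_{ij}\,g_i(u)\text{ for all }j\},\\
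B_j&=\{(u,v): g_j(v)>0,\ \ g_j(v)>\lambda_{ij}\,g_i(u)\text{ for all }i\}.
\end{aligned}$$

The polytope $D\times D$ has $2p$ facets, so a list partition covers its exterior with $2p$ further cells. Together these sets form a convex $(4p+1)$-partition of $\mathbb R^4$, as verified in Appendix B.3. Changing $\lambda_{ij}$ rotates the face between $A_i$ and $B_j$ and moves no other hyperplane.

Combining this example with Theorem 3.3 gives our main result.

**Theorem 3.5.** *For every $d\ge4$, every $k\ge2$ and every nonempty open convex $\mathcal X\subseteq\mathbb R^d$,*

$$c\,(kd+k^2)\ \le\ \operatorname{Ndim}(\mathcal H_k)\ \le\ \operatorname{Gdim}(\mathcal H_k)\ \le\ C\,(kd+k^2)\log k .\tag{3}$$

*Moreover, the following orders are exact.*

1. *For fixed $d\ge4$, $\operatorname{Ndim}(\mathcal H_k)=\Theta(k^2)$.*
2. *For $d\ge k^2$, $\operatorname{Ndim}(\mathcal H_k)=\Theta(kd)$.*
3. *For $d\ge\max\{k,4\}$, $\operatorname{Gdim}(\mathcal H_k)=\Theta(kd\log k)$.*

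The proof is in Appendix B.3. When $d\ge k$, arbitrary convex regions cost no more than a linear machine, up to the logarithm. When $d$ is fixed, they cost as much as the all-pairs method.

The upper bound depends on the requirement that the cells fill the domain. Without it, every pair of classes can contribute order $d$ to the dimension.

**Proposition 3.6.** *For $d\ge3$, there are $(d-2)\lfloor k^2/4\rfloor$ points in $\mathbb R^d$, each with two distinct admissible labels from $[k]$, such that for every choice of admissible labels the convex hulls of the $k$ classes are pairwise disjoint.*

The proof is in Appendix B.4. Thus, for $d\ge k$, allowing a single nonconvex background class multiplies the Natarajan dimension by at least $ck/\log k$.

## 4. Consequences

### 4.1 Classification and Regression

The standard multiclass learning bounds turn (3) into sample complexity bounds.

**Corollary 4.1.** *Let $d\ge4$, and let $\varepsilon,\delta$ be smaller than an absolute constant. The agnostic PAC sample complexity of $\mathcal H_k$ lies between*

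$$c\,\frac{kd+k^2+\log(1/\delta)}{\varepsilon^2}\qquad\text{and}\qquad C\,\frac{(kd+k^2)\log k+\log(1/\delta)}{\varepsilon^2}.$$

*The realizable sample complexity lies between*

$$c\,\frac{kd+k^2+\log(1/\delta)}{\varepsilon}\qquad\text{and}\qquad C\,\frac{(kd+k^2)\log k\,\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$

*Every empirical risk minimizer attains the upper bounds.*

This is immediate from Theorem 3.5 and Proposition C.5. The argument also applies when the identity of the cell is not observed.

**Corollary 4.2.** *Let $d\ge4$. Consider the functions $x\mapsto\ell_{f(x)}(x)$, where $f\in\mathcal H_k$ and $\ell_1,\dots,\ell_k$ are arbitrary affine functions. Their pseudo-dimension lies between $c(kd+k^2)$ and $C(kd+k^2)\log k$. The same bounds hold for the VC dimension of the binary classifiers obtained by taking every $\ell_i$ to be a constant $\pm1$.*

### 4.2 The Space of Convex Partitions

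Let $\mathcal X=\mathbb R^d$. For a graph $E$ on $[k]$, let $\mathcal R_E\subset(\mathbb R^{d+1})^E$ be the set of tuples $(h_e)_{e\in E}$ that arise from partitions with $k$ nonempty cells and adjacency graph $E$. By (1), these tuples correspond bijectively to such partitions. The set $\mathcal R_E$ is first-order definable over the reals, and hence semialgebraic.

**Corollary 4.3.** *For all $d$, $k$ and $E$,*

$$\dim\mathcal R_E\le(k-1)(d-1)+|E|.$$

*For $d\ge4$, the dimension $\max_E\dim\mathcal R_E$ of the space of convex $k$-partitions is $\Theta(kd+k^2)$.*

For $d=2$ and $k\ge3$ we have $|E|\le3k-6$, so the bound is $4k-7$. This agrees with the planar value of León and Ziegler (2018). Corollaries 4.2 and 4.3 are proved in Appendices B.5 and B.6.

## 5. Conclusion

We showed that classifiers with $k$ convex decision regions in dimension $d\ge4$ have capacity $kd+k^2$, up to a factor $\log k$. The term $kd$ pays for $k-1$ affine features, and the term $k^2$ pays for a constant number of scalars per face. The reduction from $k^2d$ follows from a volume argument, which applies because the regions fill their domain.

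**Limitations and future work.** Outside the three cases listed in Theorem 3.5, a factor of at most $\log k$ separates our bounds. We do not settle $d=3$, where our proofs give only $\Omega(k)$ and $O(k^2)$ for the Natarajan dimension. Finally, our results concern samples and not running time. We do not know whether $\widetilde O((kd+k^2)/\varepsilon)$ samples suffice for a polynomial-time learner in the realizable case.

---

# Appendix

**Appendix A.** Related Works

**Appendix B.** Proofs

**Appendix C.** Additional Propositions and Lemmas

---

## A. Related Works

**Dimensions of multiclass models.** The Natarajan and graph dimensions go back to Natarajan (1989) and Ben-David et al. (1995). Daniely et al. (2012) estimated them for linear machines, trees, output codes and the all-pairs method. Liu and Li (2026) found the exact Natarajan dimension of homogeneous linear machines. Csikós et al. (2019) determined the order of the VC dimension of a single polytope with a given number of facets. Goldberg and Marmolejo-Cossío (2021) studied convex partitions in a query model. Separation of several convex sets that need not fill the space, the setting of Proposition 3.6, was studied by Alon and Smorodinsky (2025). We include that elementary proposition only for contrast.

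**Geometry of convex partitions.** The partitions produced by linear machines are power diagrams. Simple face-to-face partitions of $\mathbb R^d$ with $d\ge3$ are always of this kind (Aurenhammer, 1987), so the difficulty lies in the other partitions. León and Ziegler (2018) introduced the space of all convex partitions and described its semialgebraic structure. The bound of $k-1$ on the number of features is a geometric analogue of Tarsi's lemma (Aharoni and Linial, 1986), which implies that a partition of the Boolean cube into $k$ subcubes involves at most $k-1$ coordinates.

**Rigidity and volumes.** Translating faces while keeping their normals is known as parallel redrawing (Whiteley, 1996). Hyperplane arrangements whose dependencies are generated by three-term relations are called formal (Falk and Randell, 1987). That volumes can determine a structure with prescribed normals is the theme of Minkowski's uniqueness theorem and of its analogues for power diagrams (Aurenhammer et al., 1998) and rectangular layouts (Eppstein et al., 2012). Lemma C.3 uses the argument of Maurey (1991), and the count in Appendix B.2 follows the method of Goldberg and Jerrum (1995).

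**Our contributions.** We prove an infinitesimal uniqueness theorem of Minkowski type for arbitrary convex partitions, using only short relations. This gives a sparse parametrization of all convex classifiers, and Example 3.4 shows that its size is optimal up to a constant.

## B. Proofs

### B.1 Proof of Theorem 3.2

Let $I\subseteq[k]$ index the nonempty cells. Since $m\ge1$, we have $|I|\ge2$, and by (1) every nonempty cell has a neighbor. Define

$$Z=\{z\in\mathbb R^E:\langle w,z\rangle=0\text{ for every short relation }w\}.$$

We show that $\dim Z\le|I|-1$.

Write $H_e=\{h_e=0\}$. For each $e\in E$, choose a point $p_e\in F_e$ that lies on no hyperplane $H_{e'}$ different from $H_e$. This is possible because $F_e$ is convex of dimension $d-1$. Fix a compact convex set $K\subset\mathcal X$ whose interior contains all the points $p_e$.

For $z\in Z$, $i\in I$ and $t\in\mathbb R$, define

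$$S_i(t)=\{x\in K: h_{ij}(x)\le tz_{ij}\text{ for all }j\sim i\},\qquad V_i(t)=\gamma(S_i(t)).$$

By Lemma C.1, $S_i(0)=\overline{P_i}\cap K$. Hence $V_i(0)>0$ and $\sum_iV_i(0)=\gamma(K)$.

**STEP 1. The moved cells leave only small gaps.** We claim that, as $t\to0$,

$$\sum_{i\in I}V_i(t)\ge\gamma(K)-O(|t|^3).\tag{4}$$

Here and below, implied constants may depend on $P$, $K$ and $z$.

Call $T\subseteq E$ *solvable* if there is $v_T\in\mathbb R^d$ with $\langle\nabla h_e,v_T\rangle=z_e$ for all $e\in T$. Fix such a vector for each solvable $T$. Choose $R>0$ larger than all $\|v_T\|$ and all $|z_e|$. Take $|t|$ so small that the closed $R|t|$-neighborhood of $K$ lies in $\mathcal X$. For $x\in K$, put

$$T(x)=\{e\in E:|h_e(x)|\le R|t|\}.$$

Suppose first that $T=T(x)$ is solvable, and let $y=x-tv_T\in\mathcal X$.

- For $e\in T$, we have $h_e(y)=h_e(x)-tz_e$.
- For $e\notin T$, both $h_e(y)$ and $h_e(x)-tz_e$ differ from $h_e(x)$ by at most $R|t|<|h_e(x)|$, so they have the same sign.

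The point $y$ lies in some $\overline{P_i}$, so $h_{ij}(y)\le0$ for all $j\sim i$. It follows that $x\in S_i(t)$.

Therefore every point of $K\setminus\bigcup_iS_i(t)$ belongs to one of the finitely many sets

$$U_T(t)=\{x\in K:|h_e(x)|\le R|t|\text{ for all }e\in T\},\qquad T\text{ not solvable}.$$

Fix such a $T$. If the functions $h_e$, $e\in T$, have no common zero in $K$, then $U_T(t)$ is empty for small $|t|$, by compactness.

Otherwise, let $x_0$ be a common zero, so that $h_e(x)=\langle\nabla h_e,x-x_0\rangle$ for $e\in T$. Suppose that these gradients span a space of dimension at most two. Choose $T_0\subseteq T$ indexing a basis, and choose $v$ with $\langle\nabla h_e,v\rangle=z_e$ for $e\in T_0$. For every $e\in T\setminus T_0$, we can write $h_e=\sum_{e'\in T_0}\alpha_{e'}h_{e'}$. This is a short relation, so

$$z_e=\sum_{e'\in T_0}\alpha_{e'}z_{e'}=\langle\nabla h_e,v\rangle .$$

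Then $T$ would be solvable, a contradiction.

Hence $T$ contains three faces with linearly independent gradients. The set $U_T(t)$ lies in the intersection of $K$ with the three corresponding slabs of width $2R|t|$, so it has volume $O(|t|^3)$. This proves (4).

**STEP 2. The first variation of the volumes.** Suppose that two faces $F_{ij}$ and $F_{ij'}$ of one cell lie in the same hyperplane. Then $h_{ij}=h_{ij'}$, which is a short relation, and so $z_{ij}=z_{ij'}$. We may therefore define $S_i(t)$ using a set $J_i$ of neighbors that contains one representative per hyperplane. Lemma C.2 then gives, for every continuous $\varphi$,

$$\frac{d}{dt}\Big|_{t=0}\int_{S_i(t)}\varphi\,d\gamma=\sum_{j\in J_i}z_{ij}\int_{S_i(0)\cap H_{ij}}\varphi\rho\,d\sigma,\tag{5}$$

where $\sigma$ is $(d-1)$-dimensional volume.

Taking $\varphi=1$ shows that $\Phi(z)=(V_i'(0))_{i\in I}$ is a linear map from $Z$ to $\mathbb R^I$. Inequality (4) holds for both signs of $t$, and $\sum_iV_i(0)=\gamma(K)$. Hence $\sum_iV_i'(0)=0$, so $\Phi$ has rank at most $|I|-1$.

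**STEP 3. The map $\Phi$ is injective.** Suppose that $\Phi(z)=0$. Then $V_i(\pm t)=V_i(0)+o(t)$ for every $i$. Since $V_i(0)>0$,

$$\frac{V_i(t)+V_i(-t)}2-\sqrt{V_i(t)V_i(-t)}=\frac12\Big(\sqrt{V_i(t)}-\sqrt{V_i(-t)}\Big)^2=o(t^2).\tag{6}$$

Averaging the defining inequalities and using the convexity of $K$, we get

$$\tfrac12\big(S_i(t)+S_i(-t)\big)\subseteq S_i(0).$$

Lemma C.3 with $\varphi=0$, together with (6), gives

$$\frac{V_i(t)+V_i(-t)}2\le V_i(0)+o(t^2)\qquad\text{for every }i\in I.\tag{7}$$

Now assume that $z_e\ne0$ for some $e=\{i,j\}$. Choose $\beta>0$ so that the closed ball of radius $\beta$ around $p_e$ lies in $K$ and meets no face hyperplane other than $H_e$. Let

$$\varphi(x)=\max\{0,\beta-\|x-p_e\|\},$$

which is 1-Lipschitz. The part of $H_e$ inside this ball belongs to $S_i(0)$, because the remaining inequalities of cell $i$ are strict throughout the ball. By (5), the function $b(t)=\int_{S_i(t)}\varphi\,d\gamma$ satisfies

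$$b'(0)=z_{ij}\int_{H_e}\varphi\rho\,d\sigma\ne0 .$$

Since $V_i'(0)=0$, the means of $\varphi$ on $S_i(t)$ and $S_i(-t)$ differ by

$$\frac{b(t)}{V_i(t)}-\frac{b(-t)}{V_i(-t)}=\frac{2b'(0)}{V_i(0)}\,t+o(t).$$

For this cell, Lemma C.3 and (6) therefore give the stronger bound

$$\frac{V_i(t)+V_i(-t)}2\le V_i(0)-\kappa t^2+o(t^2),\qquad\kappa=\frac{b'(0)^2}{2V_i(0)}>0 .$$

We add (7) for all the other cells and apply (4) at $t$ and at $-t$. This yields

$$\gamma(K)-O(|t|^3)\le\gamma(K)-\kappa t^2+o(t^2),$$

which is false for small $t\neq0$. Hence $z=0$.

**STEP 4. The matrix $M$.** Steps 2 and 3 give $r=\dim Z\le|I|-1\le k-1$. The short relations span $Z^\perp$, so we can select $m-r$ linearly independent ones. Complete them to a basis of $\mathbb R^E$ with $r$ standard unit vectors, indexed by $e_1,\dots,e_r$. Let $M$ have these unit vectors as its first $r$ rows and the selected relations as its remaining rows. Then $M$ is invertible and satisfies (2). ∎

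### B.2 Proof of Theorem 3.3

Fix $n\ge\nu$ points, and choose one partition for each labeling that $\mathcal H_{k,m}$ realizes on them. Only finitely many partitions are chosen. We can therefore shift all points by the same small vector $(\tau,\dots,\tau^d)$ so that, in every chosen partition, each point lies in the open cell of its label. Call the shifted points $x_1,\dots,x_n$.

**Templates.** We assign a *template* to each chosen partition. If the partition has a single nonempty cell, the template is the label of that cell. Otherwise the partition has $\mu$ faces, with $1\le\mu\le\min\{m,\binom k2\}$. Its template then consists of the graph $E$ and, for each row of $M$, a list of three columns that contains the support of that row. Repetitions in a list are allowed.

There are at most $k^{2\mu}$ graphs and at most $\mu^{3\mu}\le k^{6\mu}$ choices of lists. The number of templates is thus at most

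$$k+\sum_{\mu=1}^mk^{8\mu}\le3k^{8m}\le(3k^3)^\nu .$$

**Labelings for one template.** A template with a single cell gives one labeling, so fix a template with $\mu\ge1$. Regard as variables the $3\mu$ coefficients in the rows of $M$ and the coefficients of $\min\{k-1,\mu\}$ affine functions. There are at most $\nu$ variables.

Let $u(x)\in\mathbb R^\mu$ list the values of these affine functions, followed by zeros. By (2), each partition with this template corresponds to a value of the variables for which $\det M\neq0$ and

$$(\det M)^2\,h(x_s)=\det M\cdot\operatorname{adj}(M)\,u(x_s)\qquad\text{for all }s\in[n].$$

The right-hand sides consist of $n\mu\le nk^2$ polynomials in the variables, each of degree at most $2\mu\le k^2$. Their signs are the signs of the numbers $h_e(x_s)$. These determine all labels by (1), since the nonempty cells are exactly the non-isolated vertices of $E$.

Add dummy variables and polynomials so that there are exactly $\nu$ and $nk^2$ of them. Proposition C.4 bounds the number of sign vectors by $(8\mathrm ek^4n/\nu)^\nu$. Since $24\mathrm e\le2^7\le k^7$, the total number of labelings is at most

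$$(24\mathrm ek^7n/\nu)^\nu\le(k^{14}n/\nu)^\nu .$$

**The graph dimension.** A G-shattered set of size $n$ carries at least $2^n$ labelings. If $n\ge\nu$, the ratio $y=n/\nu$ therefore satisfies

$$y\le14\log k+\log y\le14\log k+y/2+1 .$$

Hence $y\le30\log k$. ∎

### B.3 Proof of Theorem 3.5

#### B.3.1 The upper bounds

The upper bound in (3) is Theorem 3.3 with $m=\binom k2$. It also gives the upper bound in item 3.

For item 1, consider $d+2$ points of an N-shattered set that share the same pair of labels. By Radon's theorem, they split into two parts whose convex hulls intersect. Giving the two labels to the two parts contradicts the convexity and disjointness of the decision regions. Hence

$$\operatorname{Ndim}(\mathcal H_k)\le(d+1)\binom k2 .$$

For item 2, take an N-shattered set of size $n$ and $2^n$ partitions that witness the shattering. Shift the points into open cells as in Appendix B.2.

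For each of these partitions, (1) and (2) give an affine map $\pi:\mathbb R^d\to\mathbb R^{k-1}$ such that the convex sets $\pi(P_i)$ are pairwise disjoint. If only one cell is nonempty, any affine map will do. For each $a<b$, the images of the sample points labeled $a$ and those labeled $b$ have disjoint convex hulls. Some affine function $g_{ab}$ on $\mathbb R^{k-1}$ is therefore negative on the former and positive on the latter.

The label of a point $x$ with admissible labels $\{a,b\}$ is thus given by the sign of $g_{ab}(\pi(x))$. This is a polynomial of degree two in the

$$\nu'=(k-1)(d+1)+k\binom k2$$

coefficients of $\pi$ and the $g_{ab}$. If $n\ge\nu'$, Proposition C.4 gives $2^n\le(16\mathrm en/\nu')^{\nu'}$, which forces $n<9\nu'$. For $d\ge k^2$, this is $O(kd)$.

#### B.3.2 The lower bounds

It suffices to work in $\mathbb R^d$. A homothety moves any finite set into $\mathcal X$, and intersecting the cells with $\mathcal X$ gives a convex partition of $\mathcal X$.

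**The term $kd$.** For each $a\in[k-1]$, choose $d$ affinely independent points on the hyperplane $\{x_1=a\}$. Any prescribed signs on these points are attained by an affine function $\ell_a$. Consider the list partition defined by

$$q_a(x)=a-x_1+\theta\,\ell_a(x),\qquad a\in[k-1],$$

where $\theta>0$ is small. A chosen point on $\{x_1=a\}$ lies in $L_a$ if $\ell_a$ is positive there, and in $L_{a+1}$ if $\ell_a$ is negative there. Hence $\operatorname{Ndim}(\mathcal H_k)\ge(k-1)d$ for every $d\geq1$.

**The term $k^2$.** For $k\le12$, the preceding bound already gives (3). Let $k\ge13$ and $p=\lfloor(k-1)/4\rfloor\ge3$. We verify that Example 3.4 is a convex partition.

The sets $O$, $A_i$ and $B_j$ are open and convex. The set $O$ is disjoint from all the others by definition. Two different sets $A_i$ are disjoint because the corners of $D$ are disjoint, and the same holds for the $B_j$. Finally, $A_i$ and $B_j$ lie on opposite sides of the hyperplane $g_j(v)=\lambda_{ij}g_i(u)$.

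Now take $(u,v)\in D\times D$ outside all the defining hyperplanes. At most one of the numbers $g_i(u)$ is positive, and at most one of the numbers $g_j(v)$ is positive.

- If none is positive, the point lies in $O$.
- If only $g_i(u)$ is positive, it lies in $A_i$. If only $g_j(v)$ is positive, it lies in $B_j$.
- If $g_i(u)$ and $g_j(v)$ are both positive, all inequalities defining $A_i$ and $B_j$ hold automatically, except for the comparison of $g_j(v)$ with $\lambda_{ij}g_i(u)$. That comparison places the point in one of the two cells.

The closures of these cells therefore cover $D\times D$. Adding the $2p$ exterior cells gives a convex partition of $\mathbb R^4$ with $4p+1\le k$ cells.

Let $u_i=(1-\eta/2)a_i\in D$, so that $g_i(u_i)=\eta/2$. The point $(u_i,u_j)$ lies in $A_i$ if $\lambda_{ij}=2$, and in $B_j$ if $\lambda_{ij}=1/2$, whatever the other parameters are. These $p^2$ points are N-shattered. For $d>4$, take the product of each cell with $\mathbb R^{d-4}$. Thus

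$$\operatorname{Ndim}(\mathcal H_k)\ge\max\Big\{(k-1)d,\ \Big\lfloor\frac{k-1}4\Big\rfloor^2\Big\}\ge c\,(kd+k^2).$$

This proves the lower bounds in (3) and in items 1 and 2.

**The graph dimension.** Csikós et al. (2019) proved that, for $d\ge4$, intersections of $s$ half-spaces in $\mathbb R^d$ have VC dimension $\Omega(ds\log s)$. On a finite set, we may take the half-spaces to be open with no point on their boundaries. An intersection of $k-1$ open half-spaces is the cell $L_k$ of a list partition. A set shattered by such intersections is therefore G-shattered by $\mathcal H_k$ with $f_0\equiv k$. Together with the bound $(k-1)d$ for small $k$, this gives the lower bound in item 3. ∎

### B.4 Proof of Proposition 3.6

Name the labels $\alpha_i$, for $1\le i\le\lfloor k/2\rfloor$, and $\beta_j$, for $1\le j\le\lceil k/2\rceil$. Let $W$ be a set of $d-2$ affinely independent points in $\mathbb R^{d-3}$. The *block* $(i,j)$ consists of the points

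$$(i,\ j,\ i^2-j^2,\ w),\qquad w\in W,$$

with admissible labels $\alpha_i$ and $\beta_j$. There are $(d-2)\lfloor k^2/4\rfloor$ points in total.

Fix any admissible labeling. The classes $\alpha_i$ lie in the distinct parallel hyperplanes $\{x_1=i\}$, so their hulls are pairwise disjoint. The same holds for the classes $\beta_j$.

To compare $\alpha_i$ with $\beta_j$, consider the affine function $x_3-2ix_1+2jx_2+i^2-j^2$. On block $(i',j')$ it equals $(i'-i)^2-(j'-j)^2$. It is nonpositive on class $\alpha_i$ and nonnegative on class $\beta_j$, and within these classes it vanishes only on block $(i,j)$. A common point of the two hulls would therefore be a convex combination of each of two disjoint subsets of that block. This contradicts affine independence. ∎

### B.5 Proof of Corollary 4.2

The binary classifiers form a subclass of the piecewise affine functions. It suffices to prove the upper bound for the latter and the lower bound for the former.

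For the upper bound, fix points $x_1,\dots,x_n$ and thresholds $y_1,\dots,y_n$, and choose one function for each realized pattern. Repeat Appendix B.2 with $m=\binom k2$, using the shifted points only to identify cells. Add the $k(d+1)$ coefficients of $\ell_1,\dots,\ell_k$ as variables, and add the $nk$ polynomials $\ell_i(x_s)-y_s$.

There are still at most $n\big(\binom k2+k\big)\le nk^2$ polynomials. Their signs and the template determine the pattern. The same calculation bounds the pseudo-dimension by $30(\nu+k(d+1))\log k$.

For the lower bound, use the two constructions of Appendix B.3.2. In the first, give $L_a$ the value $(-1)^a$. In the second, give the cells $A_i$ the value $+1$ and all other cells the value $-1$. In both cases the two admissible cells of every point have opposite values, so the N-shattered set is shattered in the binary sense. ∎

### B.6 Proof of Corollary 4.3

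Let $m=|E|$, and let $\widetilde{\mathcal R}_E$ consist of the tuples $(s_eh_e)_{e\in E}$ with $(h_e)\in\mathcal R_E$ and all $s_e>0$. Since face functions have unit gradients, $\dim\widetilde{\mathcal R}_E=\dim\mathcal R_E+m$.

Rescaling the face functions rescales the entries of their short relations. Hence Step 4 of Appendix B.1 applies to every tuple in $\widetilde{\mathcal R}_E$. Each of the last $m-r$ rows of $M$ can be normalized to have one entry equal to $1$, which leaves at most two free entries in that row.

Thus $\widetilde{\mathcal R}_E$ is covered by finitely many images of rational maps, each in at most $r(d+1)+2(m-r)$ variables for some $r\le k-1$. Semialgebraic maps do not increase dimension, so

$$\dim\mathcal R_E\le\max_{r\le k-1}\big(r(d+1)+2(m-r)\big)-m\le(k-1)(d-1)+m .$$

For the lower bound, first consider the list partitions whose hyperplanes are close to $\{x_1=1\},\dots,\{x_1=k-1\}$. All their cells are nonempty, and the $a$-th hyperplane is recovered from the face between $L_a$ and $L_{a+1}$. This is an injective semialgebraic family with $(k-1)d$ parameters.

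For $d\ge4$ and $k\ge13$, consider also Example 3.4 with $p=\lfloor(k-1)/4\rfloor$, multiplied by $\mathbb R^{d-4}$. All its cells are nonempty. Slicing the first exterior cell, which is a half-space, by fixed parallel hyperplanes brings their number to exactly $k$. The parameter $\lambda_{ij}$ is the supremum of $g_j(v)/g_i(u)$ over $A_i$, so this is an injective semialgebraic family with $p^2$ parameters.

There are only finitely many graphs $E$. Hence some $\mathcal R_E$ has dimension at least $c(kd+k^2)$. ∎

## C. Additional Propositions and Lemmas

**Lemma C.1.** *In a convex $k$-partition, the face functions exist and satisfy $h_{ji}=-h_{ij}$. Every nonempty cell satisfies (1), and $\overline{P_i}\cap\mathcal X$ is given by the corresponding weak inequalities. The classifier $f_P$ is well defined.*

*Proof.* For each pair of nonempty cells, the separation theorem gives an affine function $s_{ij}=-s_{ji}$ with unit gradient that is negative on $P_i$ and positive on $P_j$. If $i\sim j$, it vanishes on $F_{ij}$, so it is the face function $h_{ij}$.

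The open set $\{x\in\mathcal X:s_{ij}(x)<0\text{ for all }j\}$ contains $P_i$ and misses the closure of every other cell. It is therefore contained in $\overline{P_i}$. An open convex set is the interior of its closure, so this set equals $P_i$. In particular, every point of $\mathcal X$ outside the hyperplanes $\{s_{ij}=0\}$ lies in a cell, and that cell is determined by the signs of the $s_{ij}$.

Each $s_{ij}(x+(\tau,\dots,\tau^d))$ is a nonzero polynomial in $\tau$. It has a constant nonzero sign for small $\tau>0$, so $f_P$ is well defined.

Let $Q\supseteq P_i$ be the right-hand side of (1), and suppose that $Q\ne P_i$. Then $Q\setminus\overline{P_i}$ is open and nonempty. A generic segment from $P_i$ to this set avoids all intersections of two distinct hyperplanes $\{s_{ab}=0\}$. It leaves $P_i$ at a point $y\in Q$ that lies on exactly one of these hyperplanes.

That hyperplane cuts a small ball around $y$ into two open halves, each contained in a single cell. One half lies in $P_i$. The other lies in some $P_j$ with $j\ne i$, since $P_i$ is convex and $y\notin P_i$. Hence $i\sim j$ and $h_{ij}(y)=0$, contradicting $y\in Q$. This proves (1).

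Finally, the weak inequalities hold on $\overline{P_i}$ by continuity. Conversely, if $x\in\mathcal X$ satisfies them, then the open segment from $x$ to any point of $P_i$ lies in $P_i$. ∎

**Lemma C.2.** *Let $K\subset\mathbb R^d$ be compact and convex. Let $g_1,\dots,g_s$ be affine functions with unit gradients, whose zero sets $H_1,\dots,H_s$ are distinct and each meet the interior of $K$. For $\zeta\in\mathbb R^s$, put $S(t)=\{x\in K:g_a(x)\le t\zeta_a\text{ for all }a\}$. Then, for every continuous $\psi:\mathbb R^d\to\mathbb R$,*

$$\frac d{dt}\Big|_{t=0}\int_{S(t)}\psi\,dx=\sum_{a=1}^s\zeta_a\int_{S(0)\cap H_a}\psi\,d\sigma .$$

*Proof.* Changing one constraint at a time gives

$$\mathbf 1_{S(t)}-\mathbf 1_{S(0)}=\sum_a\big(\mathbf 1_{\{g_a\le t\zeta_a\}}-\mathbf 1_{\{g_a\le0\}}\big)\chi_{a,t},\qquad
\chi_{a,t}=\mathbf 1_K\prod_{b<a}\mathbf 1_{\{g_b\le t\zeta_b\}}\prod_{b>a}\mathbf 1_{\{g_b\le0\}}.$$

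By Fubini's theorem, the integral of $\psi$ against the $a$-th term equals

$$t\zeta_a\int_{H_a}\int_0^1(\psi\chi_{a,t})(y+\theta t\zeta_a\nabla g_a)\,d\theta\,d\sigma(y).$$

For $|t|\le1$, the integrand is uniformly bounded and has uniformly bounded support. As $t\to0$, it converges to $\psi(y)\mathbf 1_{S(0)}(y)$ whenever $y$ lies outside $\partial K$ and outside the other hyperplanes. The exceptional set has $\sigma$-measure zero, because the hyperplanes are distinct and $H_a$ meets the interior of $K$. Dominated convergence completes the proof. ∎

**Lemma C.3.** *Let $A,B,S\subset\mathbb R^d$ be compact sets of positive measure with $\frac12(A+B)\subseteq S$. Let $\varphi$ be 1-Lipschitz, and put*

$$\Delta=\frac1{\gamma(A)}\int_A\varphi\,d\gamma-\frac1{\gamma(B)}\int_B\varphi\,d\gamma .$$

*Then $\sqrt{\gamma(A)\gamma(B)}\le\gamma(S)\exp(-\Delta^2/8)$.*

*Proof.* We follow Maurey (1991). The Prékopa–Leindler inequality (see Gardner, 2002) states that if nonnegative integrable functions $F,G,H$ satisfy $H(\frac{x+y}2)\ge\sqrt{F(x)G(y)}$ for all $x,y$, then $\int H\ge\sqrt{\int F\int G}$.

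For $s\in\mathbb R$, take

$$F=\mathbf 1_A\,\mathrm e^{s\varphi}\rho,\qquad G=\mathbf 1_B\,\mathrm e^{-s\varphi}\rho,\qquad H=\mathbf 1_S\,\mathrm e^{s^2/2}\rho .$$

The hypothesis holds because

$$\sqrt{\rho(x)\rho(y)}=\rho\Big(\frac{x+y}2\Big)\mathrm e^{-\|x-y\|^2/8}
\qquad\text{and}\qquad
\frac{|s|\,\|x-y\|}2-\frac{\|x-y\|^2}8\le\frac{s^2}2 .$$

Applying Jensen's inequality to $\int F$ and $\int G$, we obtain

$$\gamma(S)\,\mathrm e^{s^2/2}\ge\sqrt{\gamma(A)\gamma(B)}\ \mathrm e^{s\Delta/2}.$$

The choice $s=\Delta/2$ gives the claim. ∎

We also use the following two published results.

**Proposition C.4** (Warren, 1968; Goldberg and Jerrum, 1995, Corollary 2.1). *Let $L\ge\nu$. Any $L$ real polynomials of degree at most $D\ge1$ in $\nu$ variables attain at most $(8\mathrm eDL/\nu)^\nu$ sign vectors in $\{-1,0,1\}^L$.*

**Proposition C.5** (Natarajan, 1989; Ben-David et al., 1995; see Daniely et al., 2015, Section 3). *Let $\mathcal H$ be a multiclass hypothesis class with $\operatorname{Ndim}(\mathcal H)\ge2$, and let $\varepsilon,\delta$ be smaller than an absolute constant. Under the usual measurability conventions, the following hold.*

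1. *Agnostic PAC learning requires $c(\operatorname{Ndim}(\mathcal H)+\log\frac1\delta)/\varepsilon^2$ samples, and every empirical risk minimizer succeeds with $C(\operatorname{Gdim}(\mathcal H)+\log\frac1\delta)/\varepsilon^2$ samples.*
2. *Realizable PAC learning requires $c(\operatorname{Ndim}(\mathcal H)+\log\frac1\delta)/\varepsilon$ samples, and every empirical risk minimizer succeeds with $C(\operatorname{Gdim}(\mathcal H)\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon$ samples.*
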